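\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{H\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\nuc}[1]{\|#1\|_{\sigma,1}}
\newcommand{\fro}[1]{\|#1\|_{\sigma,2}}
\newcommand{\op}[1]{\|#1\|_{\sigma,\infty}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Upper Bounds for\\ Adaptive Multinomial Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

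\begin{document}
\maketitle

\begin{abstract}
In multinomial matrix completion, low-rank matrices are estimated from categorical observations made at randomly chosen entries. Klopp, Lafond, Moulines and Salmon proved that nuclear norm penalized maximum likelihood attains a fast rate in this problem without knowledge of the rank. We give a short proof of their theorem. It bounds the mean of one penalized supremum and applies Markov's inequality. It needs no localization, no peeling, no restricted strong convexity and no concentration inequality for empirical processes. For the same estimator and the same tuning, the resulting bound is stronger: it has no term of order $n^{-1/2}$, and it is linear rather than quadratic in the number of parameter matrices. One further variance estimate gives their bound for a general regularization parameter, with a correction that we show to be necessary when there are many parameter matrices.
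\end{abstract}

\noindent\textbf{MSC subject classifications:} Primary 62J02; secondary 62H12, 60B20.\\
\textbf{Keywords:} Matrix completion; categorical data; nuclear norm; offset process.

\section{Introduction}

Ratings, votes and answers to surveys form large arrays in which most entries are missing and the others take only a few values. A common model lets the law of each answer depend on the corresponding entry of one or several low-rank matrices. For binary answers this model was introduced in \cite{DPBW} and studied further in \cite{CZ}. Both works obtain squared errors that decay like $n^{-1/2}$ in the sample size $n$.

Klopp, Lafond, Moulines and Salmon \cite{KLMS} (see also \cite{LKMS}) obtained a leading term of order $n^{-1}$, for any finite alphabet and under non-uniform sampling. Their proof follows the scheme of \cite{NW,Klopp} and rests on ten auxiliary results. A bound on the score confines the error to a cone. The cone is cut into shells, Massart's concentration inequality is applied on each shell, and the mean of each supremum is bounded by symmetrization and contraction.

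Later work has extended and streamlined this scheme. General Lipschitz losses are treated in \cite{ACL,EvdG}, again by peeling. For convex losses, peeling can be replaced by a rescaling argument \cite{vdG,CLL}. For real-valued observations, a different peeling removes the remainder of order $n^{-1/2}$ \cite{LW}. These proofs have three steps in common: the empirical process is restricted to a neighbourhood of the truth, a deviation inequality is applied there, and the result is extended beyond the neighbourhood.

Our proof of the rate in \cite{KLMS} omits all three steps. We subtract the penalty and part of the curvature of the risk from the empirical process, and take the supremum over the whole parameter set. After symmetrization and contraction, this supremum is bounded by the squared norm of a soft-thresholded random matrix. The threshold is exceeded so rarely that the mean of the supremum is smaller than the target rate by a factor $(m_1+m_2)^{-2}$, for matrices of size $m_1\times m_2$. Markov's inequality then gives the required confidence.

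The individual tools are known. Negative quadratic offsets replace localization in \cite{LRS}. Integrating the excess of a process over a penalty is a familiar device in model selection \cite{BM}, and soft thresholding of singular values is central to \cite{KLT}. We use the contraction principle of \cite{LT} in the form of \cite{MZ}, and the trace method of \cite{AW}. The use of a singular value inequality in place of tangent space projections comes from \cite{OMFH}. Our contribution is the way these are combined, which makes the rest of the usual proof unnecessary.

Section~\ref{sec:bin} states the one-bit result. Section~\ref{sec:multi} states the multi-class results and compares them with \cite{KLMS}, whose statements we cite by their numbers in the arXiv version. The rate is proved in Section~\ref{sec:proof1}, which is complete on its own. Section~\ref{sec:proof2} treats a general regularization parameter, and Section~\ref{sec:ex} contains two counterexamples. We do not revisit the minimax lower bound of \cite{KLMS}.

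\subsection*{Notations}

We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, and
\[
d=m_1+m_2,\qquad M=\max(m_1,m_2),\qquad m=\min(m_1,m_2).
\]
A matrix $X\in\R^{m_1\times m_2}$ has singular values $\sigma_1(X)\ge\dots\ge\sigma_m(X)$. Its nuclear, Frobenius and operator norms are $\nuc X$, $\fro X$ and $\op X$, and $\langle X|X'\rangle=\tr(X^\top X')$. For $0\le k\le m$ we set $\|X\|_{(k)}=\sum_{i\le k}\sigma_i(X)$, so that
\[
\|X\|_{(k)}\le\nuc X\qquad\text{and}\qquad \|X\|_{(k)}\le\sqrt k\,\fro X .
\]
A tensor $\cX=(X^l)_{l\in[q]}$ is a list of $q$ such matrices, and $\cX_\omega\in\R^q$ collects their entries at position $\omega\in[m_1]\times[m_2]$. The largest absolute value of an entry is denoted by $\|\cdot\|_\infty$. For positive probability vectors $u$ and $v$, the bound $-\log t\ge2(1-\sqrt t)$ gives
\begin{equation}\label{eq:hell}
\kl(u,v):=\sum_j u_j\log\frac{u_j}{v_j}\ \ge\ h^2(u,v):=\sum_j(\sqrt{u_j}-\sqrt{v_j})^2 .
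\end{equation}
A link function $f=(f^j)_{j\in[p]}$ maps $\R^q$ to probability vectors on $[p]$. Errors are measured by
\[
\KL\big(f(\cX),f(\cX')\big)=\frac1{m_1m_2}\sum_\omega\kl\big(f(\cX_\omega),f(\cX'_\omega)\big).
\]

\section{Main results}

\subsection{One-bit matrix completion}\label{sec:bin}

Let $p=2$, $q=1$, and let $\bar X$ be an unknown matrix with $\|\bar X\|_\infty\le\gamma$. The data are i.i.d.\ pairs $(\omega_i,Y_i)_{i\in[n]}$ with
\[
\PP(\omega_i=\omega)=\pi_\omega,\qquad \PP(Y_i=j\mid\omega_i)=f^j(\bar X_{\omega_i}).
\]
For $\lambda>0$, let $\hat X$ be any minimizer of
\[
-\frac1n\sum_{i=1}^n\log f^{Y_i}(X_{\omega_i})+\lambda\nuc X\qquad\text{subject to }\|X\|_\infty\le\gamma .
\]

\begin{assumption}\label{H:bin}
On $[-\gamma,\gamma]$ the functions $f^1,f^2$ are positive and differentiable, and for some $L_\gamma,K_\gamma>0$,
\[
\max_{j=1,2}\frac{|(f^j)'|}{f^j}\le L_\gamma,\qquad \frac{((f^1)')^2}{8f^1f^2}\ge K_\gamma .
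\]
\end{assumption}

\begin{assumption}\label{H:mu}
For some $\mu\ge1$, every position satisfies $\pi_\omega\ge1/(\mu m_1m_2)$.
\end{assumption}

\begin{assumption}\label{H:nu}
For some $\nu\ge1$, every row sum and every column sum of $(\pi_\omega)$ is at most $\nu/m$.
\end{assumption}

We call the link \emph{log-concave} if $\log f^1$ and $\log f^2$ are concave on $[-\gamma,\gamma]$. This is part of the hypotheses of \cite{KLMS}. In Theorem~\ref{th:bin} we need it only for the degenerate case $\bar X=0$.

\begin{remark}
In \cite{KLMS} the lower bound in \ref{H:mu} is misprinted as $\mu/(m_1m_2)$, which would allow $\mu$, and with it every error bound, to be arbitrarily small. The form above is the one in \cite{Klopp} and the one used in \cite[Lemma 11]{KLMS}.
\end{remark}

\begin{remark}\label{rem:K}
Assumption \ref{H:bin} implies $h^2(f(x),f(y))\ge K_\gamma(x-y)^2$ on $[-\gamma,\gamma]$, as is known from \cite{DPBW}. To check this, write $f^1=\sin^2\psi$ with $0<\psi<\pi/2$. Then $(\psi')^2\ge2K_\gamma$ and
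\[
h^2(f(x),f(y))=4\sin^2\frac{\psi(x)-\psi(y)}2\ge\frac{(\psi(x)-\psi(y))^2}2\ge K_\gamma(x-y)^2 .
\]
\end{remark}

\begin{theorem}\label{th:bin}
Assume \ref{H:bin}, \ref{H:mu} and \ref{H:nu}, and that the link is log-concave or $\bar X\ne0$. Let
\begin{equation}\label{eq:tuning}
n\ge\frac{2m\log d}{9\nu},\qquad \lambda=6L_\gamma\sqrt{\frac{2\nu\log d}{mn}} .
\end{equation}
With probability at least $1-d^{-2}$,
\[
\KL\big(f(\bar X),f(\hat X)\big)\le648\,\mu^2\nu\,\frac{L_\gamma^2}{K_\gamma}\,\frac{\rk(\bar X)\,M\log d}{n}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof1}.
\end{proof}

\begin{corollary}\label{cor:fro}
On the event of Theorem~\ref{th:bin},
\[
\frac{\fro{\hat X-\bar X}^2}{m_1m_2}\le648\,\mu^2\nu\,\frac{L_\gamma^2}{K_\gamma^2}\,\frac{\rk(\bar X)\,M\log d}{n}.
\]
\end{corollary}
\begin{proof}
Apply \eqref{eq:hell} and Remark~\ref{rem:K} to each entry.
\end{proof}

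\begin{remark}
These statements imply Theorem 1 and Corollary 2 of \cite{KLMS}. Those hold with probability $1-3/d$ and contain a further term of order $\sqrt{\log(d)/n}$. For nearly uniform sampling, the longer argument of \cite{ACL} reaches the same rate with an exponentially small failure probability, which we do not pursue.
\end{remark}

\subsection{Extension to multi-class problems}\label{sec:multi}

Now let $p$ and $q$ be arbitrary. The parameter is a tensor $\bar\cX$ with $\|\bar\cX\|_\infty\le\gamma$, and $\PP(Y_i=j\mid\omega_i)=f^j(\bar\cX_{\omega_i})$. Let $\hat\cX$ be any minimizer over $\{\|\cX\|_\infty\le\gamma\}$ of
\begin{equation}\label{eq:est}
\Phi(\cX)+\lambda\sum_{l=1}^q\nuc{X^l},\qquad\text{where}\quad \Phi(\cX)=-\frac1n\sum_{i=1}^n\log f^{Y_i}(\cX_{\omega_i}).
\end{equation}
As in \cite{KLMS}, two conditions take the place of \ref{H:bin}.

\begin{assumption}\label{H:prod}
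The link has the form $f^j(x)=\prod_{l=1}^qg_l^j(x_l)$, where each $g_l^j$ is positive and differentiable on $[-\gamma,\gamma]$.
\end{assumption}

\begin{assumption}\label{H:const}
For some $L_\gamma,K_\gamma>0$, we have $|(g_l^j)'|/g_l^j\le L_\gamma$ on $[-\gamma,\gamma]$ for all $j,l$, and
\[
h^2(f(x),f(y))\ge K_\gamma\|x-y\|_2^2\qquad\text{for all }x,y\in[-\gamma,\gamma]^q .
\]
\end{assumption}

The link is now called log-concave if every $\log g_l^j$ is concave on $[-\gamma,\gamma]$. In \cite{KLMS} this hypothesis is written out only in the binary case, but it is used for every $q$, in the proof of Lemma 10 there. We put
\[
r_l=\rk(\bar X^l),\qquad r=\sum_{l=1}^qr_l,\qquad \rk(\bar\cX)=\max_lr_l,\qquad\text{so that}\quad r\le q\rk(\bar\cX).
\]
The following is the main theorem.

\begin{theorem}\label{th:main}
Assume \ref{H:mu}--\ref{H:const}, and that the link is log-concave or $\bar\cX\ne0$. Let $n$ and $\lambda$ satisfy \eqref{eq:tuning}. With probability at least $1-q\,d^{-2}$,
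\[
\KL\big(f(\bar\cX),f(\hat\cX)\big)\le648\,\mu^2\nu\,\frac{L_\gamma^2}{K_\gamma}\,\frac{rM\log d}{n}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof1}.
\end{proof}

This implies Theorem 5 of \cite{KLMS}, which gives, with probability $1-(2+q)/d$, the bound
\[
\max\left(24832\,\mu^2\nu\,\frac{L_\gamma^2}{K_\gamma}\,\frac{q^2\rk(\bar\cX)M\log d}{n},\ \mathrm e\mu H_\gamma\sqrt{\frac{\log d}n}\right).
\]
Here $H_\gamma$ is a bound for the functions $2|\log g_l^j|$ on $[-\gamma,\gamma]$.

In \cite{KLMS} the rate is deduced from a bound for general $\lambda$. We do not need that bound, but we can recover it. Let $E_i$ be the matrix with a one at $\omega_i$ and zeros elsewhere. Let $(\varepsilon_i)$ be independent uniform signs, independent of the data, and set
\[
\Sigma_R=\frac1n\sum_{i=1}^n\varepsilon_iE_i,\qquad \rho=L_\gamma\,\E\op{\Sigma_R},\qquad (\bar\Sigma^l)_{l\in[q]}=\nabla\Phi(\bar\cX).
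\]

\begin{theorem}\label{th:gen}
Assume \ref{H:mu}, \ref{H:prod} and \ref{H:const}, and that the link is log-concave. For each $\lambda>0$ there is an event of probability at least $1-2/d$ on which $\lambda>2\max_l\op{\bar\Sigma^l}$ implies
\[
\KL\big(f(\bar\cX),f(\hat\cX)\big)\le\frac{4\mu^2m_1m_2\,r}{K_\gamma}\big(\lambda^2+256\,q\rho^2\big).
\]
If $256$ is replaced by $256\,\mathrm e$, one event serves for all $\lambda$, so that $\lambda$ may depend on the data.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof2}.
\end{proof}

\begin{remark}\label{rem:printed}
The bound printed in Theorem 4 of \cite{KLMS} is
\begin{equation}\label{eq:printed}
\max\left(\frac{4\mu^2m_1m_2\rk(\bar\cX)}{K_\gamma}\big(\lambda^2+256\,\mathrm e\,q^2\rho^2\big),\ \mathrm e\mu H_\gamma\sqrt{\frac{\log d}n}\right).
\end{equation}
Theorem~\ref{th:gen} implies it for $q=1$. For general $q$ it implies it with $q\lambda^2$ in place of $\lambda^2$. A factor of order $q$ is necessary there; it is lost in Lemmas 6 and 10 of \cite{KLMS}, where a sum of $q$ Frobenius norms is treated as the root of their sum of squares. Log-concavity is also necessary for \eqref{eq:printed}. Both claims are proved in Section~\ref{sec:ex}. Neither affects the rate, as Theorem~\ref{th:main} shows.
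\end{remark}

\section{Proofs of main results}

We use two textbook matrix inequalities. Mirsky's inequality \cite{Mirsky} states that $\sum_k|\sigma_k(A)-\sigma_k(B)|\le\nuc{A-B}$ for matrices of the same size. The Golden--Thompson inequality \cite[Section IX.3]{Bhatia} states that $\tr \mathrm e^{A+B}\le\tr(\mathrm e^A\mathrm e^B)$ for symmetric $A$ and $B$.

Write $L=L_\gamma$, $K=K_\gamma$ and $\kappa=\mu m_1m_2/K$. Let $\xi_i=(\omega_i,Y_i)$, and for a function $\varphi$ let $P\varphi=\E\varphi(\xi_1)$ and $P_n\varphi=n^{-1}\sum_i\varphi(\xi_i)$. For $l\in[q]$ and $\Delta$ in the box $\cB_l=\{\Delta:\|\bar X^l+\Delta\|_\infty\le\gamma\}$, define
\[
\ell^l_\Delta(\omega,j)=\log\frac{g_l^j(\bar X^l_\omega)}{g_l^j(\bar X^l_\omega+\Delta_\omega)},\qquad D_l(\Delta)=P\ell^l_\Delta,\qquad \hat\Delta^l=\hat X^l-\bar X^l .
\]
By \ref{H:const}, $\ell^l_\Delta(\omega,j)$ is an $L$-Lipschitz function of $\Delta_\omega$. Its derivative at $\Delta_\omega=0$, denoted by $z^l(\omega,j)$, satisfies
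\begin{equation}\label{eq:score}
|z^l|\le L,\qquad \E[z^l(\xi_i)\mid\omega_i]=0,\qquad \bar\Sigma^l=\frac1n\sum_{i=1}^nz^l(\xi_i)E_i .
\end{equation}
The middle identity is obtained by differentiating $\sum_jf^j=1$.

\subsection{Proof of Theorem~\ref{th:bin} and Theorem~\ref{th:main}}\label{sec:proof1}

\begin{proof}
By Remark~\ref{rem:K}, Theorem~\ref{th:bin} is the case $p=2$, $q=1$ of Theorem~\ref{th:main}. To prove the latter, set
\[
Z_l=\sup_{\Delta\in\cB_l}\Big\{(P-P_n)\ell^l_\Delta-\lambda\nuc\Delta-\frac{\fro\Delta^2}{4\kappa}\Big\}.
\]
The choice $\Delta=0$ shows that $Z_l\ge0$.

\emph{The error is controlled by $Z_l$.} For $\Delta=\hat\Delta^l$, parts (iii) and (i) of Lemma~\ref{lem:basic} give
\[
D_l(\Delta)\le Z_l+\frac{\fro\Delta^2}{4\kappa}+2\lambda\sqrt{r_l}\,\fro\Delta
\le Z_l+\frac{\fro\Delta^2}{2\kappa}+4\kappa\lambda^2r_l
\le Z_l+\frac{D_l(\Delta)}2+4\kappa\lambda^2r_l .
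\]
Hence, by part (ii),
\begin{equation}\label{eq:det}
\KL\big(f(\bar\cX),f(\hat\cX)\big)\le\mu\Big(8\kappa\lambda^2r+2\sum_{l=1}^qZ_l\Big).
\end{equation}

\emph{The mean of $Z_l$ is small.} Let $G$ be obtained from $2L\Sigma_R$ by replacing each singular value $\sigma$ with $(\sigma-\lambda)_+$. Then $\op{2L\Sigma_R-G}\le\lambda$, so for every $\Delta$,
\[
2L\langle\Sigma_R|\Delta\rangle-\lambda\nuc\Delta-\frac{\fro\Delta^2}{4\kappa}
\le\langle G|\Delta\rangle-\frac{\fro\Delta^2}{4\kappa}\le\kappa\fro G^2 .
\]
Lemma~\ref{lem:comp} and then Lemma~\ref{lem:trace} yield
\[
\E Z_l\le\kappa\,\E\fro G^2=4\kappa L^2\,\E\sum_{k=1}^m\Big(\sigma_k(\Sigma_R)-\frac\lambda{2L}\Big)_+^2\le\frac{\kappa\lambda^2}{16d^2}.
\]
By Markov's inequality, $2\sum_lZ_l\le\kappa\lambda^2$ with probability at least $1-q/(8d^2)$. On this event the right side of \eqref{eq:det} is at most
\[
(8r+1)\mu\kappa\lambda^2=72(8r+1)\,\mu^2\nu\,\frac{L^2}K\,\frac{M\log d}n .
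\]
This proves the theorem when $r\ge1$.

If $r=0$, the link is log-concave by hypothesis, so $P_n\ell^l_\Delta\ge\langle\bar\Sigma^l|\Delta\rangle$. Lemma~\ref{lem:basic}(iii) then forces $\hat\Delta^l=0$ whenever $\op{\bar\Sigma^l}<\lambda$. By \eqref{eq:score} and Lemma~\ref{lem:trace} with $\zeta_i=z^l(\xi_i)/L$, this holds for all $l$ with probability at least $1-q/d^2$.
\end{proof}

\begin{lemma}\label{lem:basic}
Under \ref{H:mu}, \ref{H:prod} and \ref{H:const}, the following hold for every $\lambda>0$ and $l\in[q]$.
\begin{enumerate}
\item[(i)] $D_l(\Delta)\ge K\sum_\omega\pi_\omega\Delta_\omega^2\ge\fro\Delta^2/\kappa$ for all $\Delta\in\cB_l$.
\item[(ii)] $\KL(f(\bar\cX),f(\hat\cX))\le\mu\sum_{l}D_l(\hat\Delta^l)$.
\item[(iii)] $P_n\ell^l_\Delta+\lambda\nuc\Delta\le2\lambda\|\Delta\|_{(r_l)}$ for $\Delta=\hat\Delta^l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e_l$ be the $l$-th basis vector of $\R^q$. By \ref{H:prod},
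\[
D_l(\Delta)=\sum_\omega\pi_\omega\kl\big(f(\bar\cX_\omega),f(\bar\cX_\omega+\Delta_\omega e_l)\big),\qquad
\sum_lD_l(\hat\Delta^l)=\sum_\omega\pi_\omega\kl\big(f(\bar\cX_\omega),f(\hat\cX_\omega)\big).
\]
Now \eqref{eq:hell}, \ref{H:const} and \ref{H:mu} give (i) and (ii).

Again by \ref{H:prod}, problem \eqref{eq:est} splits over $l$, so $\Delta=\hat\Delta^l$ minimizes $P_n\ell^l_\Delta+\lambda\nuc{\bar X^l+\Delta}$ on $\cB_l$. The minimum is at most the value $\lambda\nuc{\bar X^l}$ at zero. Part (iii) follows, because Mirsky's inequality for $\bar X^l$ and $-\Delta$ gives
\[
\nuc{\bar X^l+\Delta}\ge\sum_{k\le r_l}\big(\sigma_k(\bar X^l)-\sigma_k(\Delta)\big)+\sum_{k>r_l}\sigma_k(\Delta)
=\nuc{\bar X^l}+\nuc\Delta-2\|\Delta\|_{(r_l)} .\qedhere
\]
\end{proof}

The next lemma is the usual symmetrization and contraction, with an offset carried along \cite{LT,MZ}.

\begin{lemma}\label{lem:comp}
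Let $T$ be a nonempty bounded set of matrices and let $a:T\to\R$ be bounded. Suppose that $|\varphi_\Delta(\omega,j)-\varphi_{\Delta'}(\omega,j)|\le c|\Delta_\omega-\Delta'_\omega|$ for all $\Delta,\Delta'\in T$ and all $(\omega,j)$. Then
\[
\E\sup_{\Delta\in T}\big\{(P-P_n)\varphi_\Delta-a(\Delta)\big\}\le\E\sup_{\Delta\in T}\big\{2c\langle\Sigma_R|\Delta\rangle-a(\Delta)\big\}.
\]
\end{lemma}

\begin{proof}
Let $(\xi_i')$ be an independent copy of the sample. By Jensen's inequality and the exchangeability of $\xi_i$ and $\xi_i'$, the left side is at most
\[
\E\sup_\Delta\Big\{\frac1n\sum_i\varepsilon_i\big(\varphi_\Delta(\xi_i')-\varphi_\Delta(\xi_i)\big)-a(\Delta)\Big\}
\le\E\sup_\Delta\Big\{\frac2n\sum_i\varepsilon_i\varphi_\Delta(\xi_i)-a(\Delta)\Big\}.
\]
Here we split the supremum in two and gave $a/2$ to each sample. Next, for any bounded $F:T\to\R$,
\begin{align*}
\sum_{\varepsilon=\pm1}\sup_\Delta\{F(\Delta)+\varepsilon\varphi_\Delta(\xi_i)\}
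&\le\sup_{\Delta,\Delta'}\big\{F(\Delta)+F(\Delta')+c|\Delta_{\omega_i}-\Delta'_{\omega_i}|\big\}\\
&=\sum_{\varepsilon=\pm1}\sup_\Delta\{F(\Delta)+\varepsilon c\Delta_{\omega_i}\},
\end{align*}
since the symmetry between $\Delta$ and $\Delta'$ allows the absolute value to be dropped. Conditioning on everything except $\varepsilon_i$, we can therefore replace $\varphi_\Delta(\xi_i)$ by $c\Delta_{\omega_i}$ without decreasing the expectation. Do this for $i=1,\dots,n$ in turn.
\end{proof}

\begin{lemma}\label{lem:trace}
Assume \ref{H:nu} and \eqref{eq:tuning}, and let $s=\lambda/(2L)$. Let $(\omega_i,\zeta_i)$ be i.i.d.\ with $|\zeta_i|\le1$ and $\E[\zeta_i\mid\omega_i]=0$. Then $S=n^{-1}\sum_i\zeta_iE_i$ satisfies
\[
\E\sum_{k=1}^m(\sigma_k(S)-s)_+^2\le\frac{s^2}{16d^2}\qquad\text{and}\qquad\PP(\op S\ge s)\le\frac1{d^2}.
\]
\end{lemma}

\begin{proof}
We use the method of \cite{AW}. Put $\theta=\sqrt{2m\log(d)/(\nu n)}$. By \eqref{eq:tuning}, $n\theta s=6\log d$ and $\theta\le3$. The latter gives $\cosh\theta-1\le\theta^2(\cosh3-1)/9\le\frac32\theta^2$.

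The symmetric $d\times d$ matrix $A_i=\left(\begin{smallmatrix}0&E_i\\E_i^\top&0\end{smallmatrix}\right)$ has eigenvalues in $\{-1,0,1\}$. The matrix $\E A_i^2$ is diagonal, and its diagonal entries are the row and column sums of $(\pi_\omega)$. By convexity, $\E[\mathrm e^{\pm\theta\zeta_i}\mid\omega_i]\le\cosh\theta$. Therefore, in the semidefinite order,
\[
\E\,\mathrm e^{\theta\zeta_iA_i}\preceq I+(\cosh\theta-1)\E A_i^2\preceq\Big(1+\frac{3\log d}n\Big)I\preceq d^{3/n}I .
\]
Applying the Golden--Thompson inequality and independence $n$ times, we get $\E\tr\exp(\theta\sum_i\zeta_iA_i)\le d^3\tr I=d^4$. The eigenvalues of $\sum_i\zeta_iA_i$ include $n\sigma_1(S),\dots,n\sigma_m(S)$, so
\[
\E\sum_{k=1}^m\mathrm e^{n\theta(\sigma_k(S)-s)}\le d^4\cdot d^{-6}=d^{-2}.
\]
The first claim follows from $x_+^2\le\mathrm e^x$ and $n\theta s\ge6\log2>4$. The second follows from Markov's inequality.
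\end{proof}

\subsection{Proof of Theorem~\ref{th:gen}}\label{sec:proof2}

Here $\lambda$ may be too small to absorb the empirical process, so we use convexity and the rescaling argument of \cite{vdG,CLL}. The loss minus its tangent is nonnegative. This gives a variance bound strong enough for Chebyshev's inequality to finish the proof.

\begin{proof}
Fix $l$ and let $b_\Delta(\omega,j)=\ell^l_\Delta(\omega,j)-z^l(\omega,j)\Delta_\omega$. By log-concavity and \eqref{eq:score}, $b_\Delta\ge0$ and $Pb_\Delta=D_l(\Delta)$. Suppose that $\lambda>2\op{\bar\Sigma^l}$. Since $\ell^l_{t\Delta}\le t\ell^l_\Delta$ for $t\in[0,1]$, Lemma~\ref{lem:basic}(iii) holds for every $\Delta$ on the segment $[0,\hat\Delta^l]$. For such $\Delta$,
\[
0\le P_nb_\Delta=P_n\ell^l_\Delta-\langle\bar\Sigma^l|\Delta\rangle\le2\lambda\|\Delta\|_{(r_l)}-\frac\lambda2\nuc\Delta\le\frac{3\lambda}2\|\Delta\|_{(r_l)} .
\]
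By Lemma~\ref{lem:basic}(i), it follows that on this segment
\begin{equation}\label{eq:segment}
\nuc\Delta\le4\sqrt{\kappa r_lD_l(\Delta)},\qquad P_nb_\Delta\le\frac{3\lambda}2\sqrt{\kappa r_lD_l(\Delta)} .
\end{equation}
If $r_l=0$, this gives $\hat\Delta^l=0$. Otherwise define $\hat u\ge0$ by $D_l(\hat\Delta^l)=\kappa r_l\hat u^2$, and for $u>0$ set
\begin{equation}\label{eq:W}
T_u=\{\Delta\in\cB_l:\nuc\Delta\le4\kappa r_lu,\ D_l(\Delta)\le\kappa r_lu^2\},\qquad
W_u=\frac1{\kappa r_l}\sup_{\Delta\in T_u}(P-P_n)b_\Delta .
\end{equation}

Take $u=\frac32\lambda+19\sqrt q\,\rho$. If $\hat u>u$, some $\Delta$ on the segment has $D_l(\Delta)=\kappa r_lu^2$. By \eqref{eq:segment} it belongs to $T_u$, and
\[
W_u\ge u^2-\tfrac32\lambda u=19\sqrt q\,\rho u .
\]
By Lemma~\ref{lem:var}, $W_u$ then exceeds its mean by at least $3\sqrt q\,\rho u$. By Chebyshev's inequality this has probability at most $12/(9qd)<2/(qd)$. Outside this event, the Cauchy--Schwarz inequality gives
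\[
\hat u^2\le u^2\le\Big(\frac9{16}+\frac{361}{1024}\Big)(4\lambda^2+1024\,q\rho^2)\le4(\lambda^2+256\,q\rho^2).
\]
A union bound over $l$ and Lemma~\ref{lem:basic}(ii) prove the first assertion.

For the second, we apply Chebyshev's inequality at the levels $u_k^2=1536\cdot2^kq\rho^2$, $k\ge1$, which do not depend on $\lambda$. Outside an event of probability $\sum_{k\ge1}2^{1-k}/(qd)=2/(qd)$ or less, we have $W_{u_k}\le16\rho u_k+u_k^2/16$ for all $k$. Then either $\hat u^2\le1536\,q\rho^2$, or $\hat u^2\le u_k^2\le2\hat u^2$ for some $k$. In the latter case \eqref{eq:segment} gives
\[
\hat u^2\le\tfrac32\lambda\hat u+W_{u_k}\le\tfrac32\lambda\hat u+16\sqrt2\,\rho\hat u+\tfrac18\hat u^2,
\qquad\text{so}\qquad\hat u\le\tfrac{12}7\lambda+26\rho .
\]
Since $\frac{36}{49}+\frac{676}{1024\mathrm e}<1$, both cases give $\hat u^2\le4(\lambda^2+256\,\mathrm e\,q\rho^2)$. We conclude as before.
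\end{proof}

\begin{lemma}\label{lem:var}
For $r_l\ge1$, the variable $W_u$ in \eqref{eq:W} satisfies $\E W_u\le16\rho u$ and $\Var W_u\le12\rho^2u^2/d$.
\end{lemma}

\begin{proof}
The bound on the mean follows from Lemma~\ref{lem:comp} with $c=2L$ and $a=0$, since $\langle\Sigma_R|\Delta\rangle\le4\kappa r_lu\op{\Sigma_R}$ on $T_u$.

Let $W_u^{(i)}$ be $W_u$ with $\xi_i$ replaced by an independent copy $\xi_i'$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM}, valid for any square integrable function of independent variables, states that $\Var W_u\le\sum_i\E(W_u-W_u^{(i)})_+^2$. Let $\Delta^*$ attain the supremum over the compact set $T_u$ for the original sample. It is independent of $\xi_i'$, and because $b\ge0$,
\[
n\kappa r_l\,(W_u-W_u^{(i)})\le b_{\Delta^*}(\xi_i')-b_{\Delta^*}(\xi_i)\le b_{\Delta^*}(\xi_i').
\]
Also $0\le b_\Delta\le L|\Delta_\omega|-z^l\Delta_\omega$. Thus \eqref{eq:score} and Lemma~\ref{lem:basic}(i) give $Pb_\Delta^2\le2L^2\sum_\omega\pi_\omega\Delta_\omega^2\le2L^2D_l(\Delta)/K$. As $K\kappa r_l\ge mM\ge md/2$, we obtain
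\[
\Var W_u\le\frac{\sup_{\Delta\in T_u}Pb_\Delta^2}{n(\kappa r_l)^2}\le\frac{2L^2u^2}{nK\kappa r_l}\le\frac{4u^2}d\cdot\frac{L^2}{mn}.
\]
It remains to show that $L^2/(mn)\le3\rho^2$. Let $N=n\fro{\Sigma_R}$. Then $N^2=n+2\sum_{i<i'}\varepsilon_i\varepsilon_{i'}\mathbf 1_{\{\omega_i=\omega_{i'}\}}$, so $\E N^2=n$ and $\E N^4\le3n^2$. H\"older's inequality gives $(\E N)^2\ge(\E N^2)^3/\E N^4\ge n/3$. The claim follows from $\op{\Sigma_R}\ge N/(n\sqrt m)$.
\end{proof}

\subsection{Proof of the claims in Remark~\ref{rem:printed}}\label{sec:ex}

\emph{The factor $q$.} Take $m_1=m_2=2$, uniform sampling, labels $j\in\{-1,1\}^q$, and the log-concave link with $g_l^j(x)=\mathrm e^{j_lx}/(2\cosh x)$. Let every entry of $\bar\cX$ equal $\gamma$, let $\lambda=\gamma/2$, and let $n\to\infty$. Then $\rho\to0$ and, almost surely, $\bar\Sigma^l\to0$. The operator norm of each component of $\nabla\Phi(0)$ tends to $\frac12\tanh\gamma<\lambda$. So with probability tending to one, $\lambda>2\max_l\op{\bar\Sigma^l}$ and $\hat\cX=0$. The divergence is then $q(\gamma\tanh\gamma-\log\cosh\gamma)$, while \eqref{eq:printed} tends to $4\gamma^2/K_\gamma$.

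The Jacobian $J$ of $x\mapsto(\sqrt{f^j(x)})_j$ at zero satisfies $J^\top J=I/4$. We may therefore take $K_\gamma\to1/4$ as $\gamma\to0$, and the ratio of the divergence to the bound tends to $q/32$. Thus \eqref{eq:printed} fails for $q>32$.

\emph{Log-concavity.} Take $q=1$, $p=2$, $\gamma=1$, $\bar X=0$, uniform sampling and $n=m_1m_2$. Let $f^1(x)=\frac12+\frac18(\eta x+x^3)$ on $[-1,1]$, with $0<\eta\le1$. Then \ref{H:bin} holds, we may take $H_\gamma=2\log4$, and $\op{\bar\Sigma^1}\le\eta/4$. So $\lambda=\eta$ is allowed.

For a fixed sample, the objective converges uniformly as $\eta\to0$ to the unpenalized objective with $\eta=0$. Hence $|\hat X_\omega|\to1$ at each position observed exactly once. The proportion of these positions tends to $1/\mathrm e$ in probability as $n\to\infty$. If $\eta\to0$ fast enough with $n$, the divergence therefore stays bounded away from zero with probability tending to one, while \eqref{eq:printed} tends to zero. \qed

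\end{document}
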